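# Thresholding Bandits with a Single Range Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far variance-dependent guarantees can be improved for the fixed-budget thresholding bandit problem (TBP) with $K$ arms and rewards in $[0,1]$. The best known guarantee, which superseded the one stated for AugUCB, has complexity $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$ and comes with a minimax lower bound. We show that it can nevertheless be too large by a factor of order $K$. For every list of gaps and variances outside a nearly noiseless regime, we find the optimal error exponent up to an absolute constant. The resulting complexity is not additive over arms. The range term $1/\Delta$ is paid only once, except where one arm has enough variance to imitate others. A parameter-free elimination algorithm attains this exponent up to a factor $O(\log K)$. We prove that this factor is unavoidable, even for a learner who knows all the gaps and a bound on the complexity. Finally, we show that every index policy based on empirical means and variances loses a factor of order $\sqrt K$.

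## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses one of $K\ge2$ arms and observes an independent reward from that arm's distribution. In pure exploration the rewards matter only as evidence for a final decision. The thresholding bandit problem asks the learner to decide, for every arm, on which side of a known threshold $\tau$ its mean lies.

Formally, a *problem* $\nu$ consists of $K$ distributions on $[0,1]$, with means $r_i$, variances $\sigma_i^2$ and gaps $\Delta_i=|r_i-\tau|>0$. After at most $T$ pulls the learner outputs an estimate $\hat S_\tau$ of $S_\tau=\{i:r_i\ge\tau\}$. Its expected loss is
$$e_\nu(T)=\mathbb P_\nu(\hat S_\tau\ne S_\tau).$$

Mukherjee et al. (2017) introduced variance estimates into this problem with the AugUCB algorithm. They compared it with UCBEV, which needs the problem complexity as an input and whose stated exponent is better by a factor of order at most $\log K$. Their comparison raises three questions. What is the best bound that can be expressed through gaps and variances? What does it cost not to know them? Do the empirical mean and variance suffice to attain it? We answer all three.

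### 1.1 Related Work

*1. Fixed budget setting:* The APT algorithm of Locatelli et al. (2016) has complexity $H_1=\sum_i\Delta_i^{-2}$ and needs no input. When only gaps are considered, adaptation in the TBP therefore costs a constant factor. In best-arm identification it costs $\log K$ (Carpentier and Locatelli, 2016). Ouhamma et al. (2021) sharpened the analysis of APT and observed that adaptive sampling can beat the best fixed allocation.

The closest work is that of Zhong et al. (2017). Their EVT algorithm and its parameter-free version have complexity
$$H_V=\sum_i\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big).$$
They also prove a matching lower bound for the worst problem with a given value of $H_V$. This leaves open what is possible for a given list of gaps and variances. The related best-arm bounds of Gabillon et al. (2011), Barrier et al. (2023) and Balagopalan et al. (2026) likewise charge every arm for its own large deviations.

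*2. Fixed confidence setting:* Lu et al. (2021) show that order $H_V\log(1/\delta)$ samples are necessary for best-arm identification, for every list of sufficiently small gaps and variances. There, the range term $1/\Delta_i$ is unavoidable for each arm.

For a single distribution, Catoni (2012) and Devroye et al. (2016) show that range-free deviation bounds are possible with prior knowledge of the variance or of the confidence level. Devroye et al. also show that some such knowledge is needed. We borrow truncation and rare-reward constructions from this literature. Our algorithm uses the halving schedule of Karnin et al. (2013). The observation that halving fails only if many arms deviate together also underlies the analysis of Zhao et al. (2023).

### 1.2 Our Contribution

We introduce complexity terms $G_2\le G_1$ and $R$, defined in Section 3. The term $R$ is the range term of a single arm, and always $G_1+R\le3H_V$.

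- **Theorem 1.** A parameter-free algorithm, Gap-and-Score Halving (GSH), has complexity $(G_2+R)\log K$.
- **Theorem 2.** Given the unordered list of gaps and variances, the optimal complexity is $G_1$. It is $G_1+R$ if the loss must also tend to zero on all other problems. Both statements hold up to absolute factors and an additive $K$.
- **Theorem 3.** The factor $\log K$ cannot be removed when the variances are unknown.
- **Theorem 4.** There are problems on which every index policy based on empirical means and variances has complexity at least of order $\sqrt K(G_1+R)$.

**Table 1: GSH vs. the state of the art.** Each bound has the form $\mathrm{poly}(K,T)\exp(-cT/H)$. The AugUCB and UCBEV rows are as stated by Mukherjee et al.; see Example-3.

| Algorithm | Extra input | $H$ | Order of $H$ when $\Delta_i=\sigma_i=1/K$ |
|---|---|---|---|
| APT | none | $H_1$ | $K^3$ |
| AugUCB | none | $H_{\sigma,2}\log K$ | $K^{5/2}\log K$ |
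| UCBEV | $H_{\sigma,1}$ | $H_{\sigma,1}$ | $K^{5/2}$ |
| Parameter-free EVT | none | $H_V$ | $K^2$ |
| **GSH** | none | $(G_2+R)\log K$ | $K\log K$ |
| **Theorem 2(b)** | gaps and variances, unordered | $G_1+R$ | $K$ |

Section 2 describes GSH, and Section 3 contains the theorems and their proofs. Section 4 works through examples, and Section 5 concludes.

## 2 Gap-and-Score Halving Algorithm

**Notation and assumptions:** We take $\tau\in[0,1]$ and work with centred rewards $Y=X-\tau\in[-1,1]$. We write $a\vee b=\max\{a,b\}$ and use the conventions $1/0=\infty$ and $1/\infty=0$. For a sample $Y_1,\dots,Y_n$ with average $\bar Y$, let $\hat\Delta=|\bar Y|$ and
$$q_\lambda(y)=\min\{\lambda y^2,|y|\},\qquad Q(\lambda)=\frac1n\sum_{t=1}^nq_\lambda(Y_t).$$
The *score* of the sample is
$$\hat z=\hat\Delta\cdot\max\{\lambda\ge0:Q(\lambda)\le\hat\Delta/2\},$$
with $\hat z=0$ if $\hat\Delta=0$. The maximum exists because $Q$ is continuous and nondecreasing, starts at $0$, and is at least $\hat\Delta$ for large $\lambda$.

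Without the truncation in $q_\lambda$, the score would be $\hat\Delta^2/(2\hat v+2\hat\Delta^2)$, where $\hat v$ is the empirical variance. With it, extreme rewards can spoil the score only if they are numerous enough to move the mean appreciably.

**The Algorithm:** An arm is classified only when neither its empirical gap nor its score is in the lowest quarter. The score guards against visible noise. The gap guards against rare rewards that have not appeared yet.

> **Algorithm 1: GSH**
>
> **Input:** budget $T$, threshold $\tau$.
>
> **Initialization:** $B_0=\{1,\dots,K\}$ and $M=\lfloor\log_2K\rfloor$. If $T<MK$, output any set.
>
> **For** $m=0,1,\dots$, while $k=|B_m|>0$:
> 1. Pull each arm of $B_m$ exactly $n=\lfloor T/(Mk)\rfloor$ times. Compute $\bar Y_i,\hat\Delta_i,\hat z_i$ from these new rewards.
> 2. Let $B_{m+1}$ be the union of the $\lfloor k/4\rfloor$ arms with smallest $\hat\Delta_i$ and the $\lfloor k/4\rfloor$ arms with smallest $\hat z_i$.
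> 3. Accept each $i\in B_m\setminus B_{m+1}$ if $\bar Y_i\ge0$, and reject it otherwise.
>
> **Output:** the accepted arms.

Since $|B_m|\le K2^{-m}$, we have $|B_{M-1}|<4$. There are thus at most $M$ rounds, and the budget is respected.

## 3 Theoretical Results

A *profile* is a list $P=(\Delta_i,\sigma_i)_{i\le K}$ with $0<\Delta_i\le1$ and $0\le\sigma_i\le1/2$. For $d>0$ define
$$\phi(d)=\max_j\,\min\Big\{\frac{\sigma_j^2}{(d\vee\Delta_j)^2},\ \frac1{d\vee\Delta_j}\Big\}.$$
This nonincreasing function measures for how many pulls some arm can imitate a constant arm at distance $d$ on the wrong side of $\tau$. Set
$$h_i=1+\frac{\sigma_i^2}{\Delta_i^2}+\phi(\Delta_i),\qquad\beta_i=\Delta_i\log\Big(1+\frac{\Delta_i}{\sigma_i^2}\Big).$$
With $h_{[1]}\ge\dots\ge h_{[K]}$ denoting the sorted values, our complexity terms are
$$G_1=\sum_ih_i,\qquad G_2=\max_k\,k\,h_{[k]},\qquad R=\max_i\frac1{\beta_i}.$$
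Clearly $K\le G_2\le G_1$.

The terms $H_{\sigma,1}$ and $H_{\sigma,2}$ of Mukherjee et al. are formed like $G_1$ and $G_2$ from $\tilde h_i=\big(\sigma_i+\sqrt{\sigma_i^2+16\Delta_i/3}\big)/\Delta_i^2$. Using $\log(1+u)\ge u/(1+u)$, we have
$$\frac1{\beta_i}\le\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i},\qquad h_i\le\frac{\sigma_i^2}{\Delta_i^2}+\frac2{\Delta_i}\le\tilde h_i.$$
Hence $R\le H_V$, $G_1+R\le3H_V$ and $G_2+R\le2H_{\sigma,2}$.

We use Bennett's inequality (Bennett, 1962) in the following weakened form. If $U_1,\dots,U_n$ are i.i.d. and centred, with $U_t\le1$ and variance at most $\sigma^2$, then for $x>0$,
$$\mathbb P(\bar U\ge x)\le\exp\Big(-\frac{nx}2\log\Big(1+\frac x{\sigma^2}\Big)\Big).\tag{1}$$

We also use three standard facts about change of measure (Lattimore and Szepesvári, 2020, Chapters 14–15). If arm $i$ is pulled $n_i$ times, the divergence between the laws of the run under $\nu$ and $\nu'$ is $\mathcal K=\sum_i\mathbb E_\nu[n_i]\,\mathrm{KL}(\nu_i,\nu_i')$. For every event $A$, the Bretagnolle–Huber and data-processing inequalities give
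$$\mathbb P_\nu(A)+\mathbb P_{\nu'}(A^c)\ge\tfrac12e^{-\mathcal K},\tag{2}$$
$$\mathcal K\ge\mathbb P_\nu(A)\log\frac1{\mathbb P_{\nu'}(A)}-\log2.\tag{3}$$

### 3.1 The Loss of GSH

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every problem $\nu$ and every $T$, GSH satisfies*
$$e_\nu(T)\le3K\exp\Big(-\frac{cT}{(G_2+R)\log_2K}\Big),$$
*where $G_2$ and $R$ are computed from the gaps and variances of $\nu$.*

*Proof.* We obtain $c=2^{-21}$, without optimizing. There are three modules. The first two concern $n$ rewards from one arm, whose subscript we drop. The third applies them to a round.

**Typical Samples:** Let $a=1+\sigma^2/\Delta^2$. Call the sample *typical* if $\hat\Delta\ge\Delta/2$ and $\hat z\ge1/(16a)$. We claim that
$$\mathbb P(\text{not typical})\le\min\Big\{\frac{400\sigma^2}{n\Delta^2},\ e^{-n\beta/800}\Big\}.\tag{4}$$

By symmetry assume $\mathbb EY=\Delta$. Put $\lambda=1/(8a\Delta)$ and $Z=Y-2q_\lambda(Y)$. Since $\mathbb Eq_\lambda(Y)\le\lambda\mathbb EY^2=\Delta/8$, we have $\mathbb EZ\ge3\Delta/4$.

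If $\bar Z\ge\Delta/2$, then $\hat\Delta\ge\Delta/2$ and $Q(\lambda)\le\hat\Delta/2$. Hence $\hat z\ge\lambda\hat\Delta\ge1/(16a)$, and the sample is typical.

Otherwise the variables $U=(\mathbb EZ-Z)/5$ have average at least $\Delta/20$. As $q_\lambda$ is $2$-Lipschitz, $U$ is a centred $1$-Lipschitz function of the reward. So $U\le1$ and $\mathrm{Var}\,U\le\sigma^2$. Chebyshev's inequality gives the first bound in (4). The second follows from (1) and $\log(1+u/20)\ge\frac1{20}\log(1+u)$.

**Misleading Samples:** Fix $\eta\ge1$. Call the sample *misleading* if $\bar Y$ and $\mathbb EY$ have strictly opposite signs, $\hat z\ge1/(16\eta)$, and $\phi(2\hat\Delta)\le\eta$. We claim that
$$\mathbb P(\text{misleading})\le\frac{8\sigma}{\Delta\sqrt n}\,e^{-n/(512\eta)}.\tag{5}$$
The point is that this exponent does not depend on how difficult the arm is.

Assume $\mathbb EY=-\Delta$. For $D\in\{\Delta,2\Delta,4\Delta,\dots\}$, let $E_D$ be the event that the sample is misleading and $D$ is the smallest member of this set with $D\ge2\hat\Delta$. On $E_D$, either $D=\Delta$ or $\hat\Delta>D/4$. Therefore
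$$\hat\Delta+\Delta\ge D/4,\qquad\hat\Delta/2+\Delta\ge D/8.\tag{6}$$
If $E_D$ is nonempty, then $\phi(D)\le\eta$. The arm's own term in the definition of $\phi$ then shows that
$$\eta D\ge1\quad\text{or}\quad\sigma^2\le\eta D^2.\tag{7}$$

Let $\lambda=1/(16\eta D)$ and $\psi(x)=x-\min\{x^2,|x|\}$. On $E_D$ we have $\lambda\le\hat z/\hat\Delta$, so $Q(\lambda)\le\hat\Delta/2$. By (6),
$$\frac1n\sum_t\psi(\lambda Y_t)=\lambda\big(\bar Y-Q(\lambda)\big)\ge\lambda(D/8-\Delta).\tag{8}$$

For $x\ge-1/2$ we have $e^{\psi(x)}\le1+x$, because $x-x^2\le\log(1+x)$ there and $\psi$ vanishes on $[1,\infty)$. For $x\le0$ we have $e^{\psi(x)}\le e^x\le1+x+x^2/2$.

In the first case of (7), $\lambda Y\ge-1/2$, so $\mathbb Ee^{\psi(\lambda Y)}\le1-\lambda\Delta$. In the second case, $\mathbb EY^2\le2\eta D^2$. In both cases,
$$\mathbb Ee^{\psi(\lambda Y)}\le1-\lambda\Delta+\lambda^2\eta D^2\le\exp\big(\lambda(D/16-\Delta)\big).$$

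Markov's inequality and (8) give $\mathbb P(E_D)\le e^{-n\lambda D/16}=e^{-n/(256\eta)}$. Chebyshev's inequality and (6) give $\mathbb P(E_D)\le16\sigma^2/(nD^2)$. Taking the geometric mean of the two bounds and summing over $D$ proves (5).

**Favourable Event:** Put $\Gamma=G_2+R$ and $x=T/(M\Gamma)$. If $x\le3.1\cdot10^6$, the claimed bound exceeds $1$. So assume $x>3.1\cdot10^6$.

Condition on the history before round $m$. Let $k=|B_m|$ and $\eta=8\Gamma/k\ge1$. Since $\Gamma\ge k$, we have
$$nk\ge\frac T{2M}=\frac{x\Gamma}2,\qquad\frac n\eta\ge\frac x{16}.$$
Call arm $j$ *easy* if $h_j\le\eta$. By the definition of $G_2$, fewer than $k/8$ arms are not easy. Let $\xi$ be the event that at most $k/8$ easy arms of $B_m$ have samples that are not typical.

By the geometric mean of the bounds in (4), an easy arm's sample fails to be typical with probability at most
$$p=\frac{80}{\sqrt x}\,e^{-n/(1600\Gamma)}\le\frac1{8e}\,e^{-n/(1600\Gamma)}.$$
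The samples are independent, so the binomial Chernoff bound yields
$$\mathbb P(\xi^c)\le(8ep)^{k/8}\le e^{-nk/(12800\Gamma)}\le e^{-x/25600}.\tag{9}$$
The exponent involves the whole budget $nk$ of the round. This is why the range term is paid only once.

On $\xi$, all but at most $u=\lfloor k/4\rfloor$ arms of $B_m$ are both easy and typical. Suppose arm $i$ is classified in this round. Among $i$ and the $u$ arms retained for their small empirical gaps, some arm $j$ is easy and typical. Hence
$$\hat\Delta_i\ge\hat\Delta_j\ge\Delta_j/2>0,\qquad\phi(2\hat\Delta_i)\le\phi(\Delta_j)\le\eta.$$
The same argument applied to scores gives $\hat z_i\ge1/(16\eta)$. So on $\xi$, any arm misclassified in this round has a misleading sample.

The $\ell$-th largest value of $\sigma_i^2/\Delta_i^2$ is at most $\Gamma/\ell$. Therefore
$$\sum_{i\in B_m}\frac{8\sigma_i}{\Delta_i\sqrt n}\le16\sqrt{\frac{k\Gamma}n}\le16k\sqrt{\frac2x}\le k.$$
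By (5) and (9), round $m$ makes an error with probability at most $(1+K2^{-m})e^{-x/25600}$. Summing over the rounds gives $e_\nu(T)\le3Ke^{-x/25600}$. ∎

The next lemma combines two algorithms without knowing which is better.

**Lemma 1.** *Let two algorithms have losses $e^1_\nu$ and $e^2_\nu$. There is an algorithm such that, for every $\nu$ and every $T\ge3$, with $t=\lfloor T/3\rfloor$,*
$$e_\nu(T)\le\min\{e^1_\nu(t),e^2_\nu(t)\}+e^{-t/(2R)}.$$

*Proof.* Run each algorithm with budget $t$. If the outputs agree, return that set. Otherwise choose one arm on which they disagree, pull it $t$ more times, and return the output that agrees with the new empirical mean. If either output is correct, an error requires this mean to fall on the wrong side of $\tau$. By (1), that has probability at most $e^{-t/(2R)}$. ∎

Since $R\le H_V$, combining GSH with parameter-free EVT gives complexity $O(\min\{H_V,(G_2+R)\log K\})$. This is never worse than the previous best bound, up to a constant.

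### 3.2 The Optimal Exponent of a Profile

Let $\mathcal C(P)$ be the set of problems whose arms can be matched one-to-one with the entries of $P$, so that the arm matched with entry $i$ has gap at least $\Delta_i$ and variance at most $\sigma_i^2$. Our complexity terms are monotone, so their values on $\mathcal C(P)$ are at most their values at $P$.

Suppose an algorithm has a loss bound that is symmetric in the arms and does not worsen when gaps grow or variances shrink. All the expressions in Table 1 are of this kind. Its value at $P$ is then valid throughout $\mathcal C(P)$. A lower bound over $\mathcal C(P)$ thus limits every such guarantee.

Call an algorithm $\pi$ *consistent* if $e_\nu(T)\to0$ for every problem $\nu$. Define
$$\mathcal E(\pi,P)=\inf_{\nu\in\mathcal C(P)}\ \liminf_{T\to\infty}\ -\frac1T\log e_\nu(T).$$

**Theorem 2.** *Let $\tau=1/2$, and let $P$ be a profile with all $\Delta_i\le1/4$. Algorithms may be randomized and may depend on $P$.*

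*(a) For every $T\ge1$,*
$$\frac14\exp\Big(-\frac{24T}{G_1-K}\Big)\le\inf_\pi\sup_{\nu\in\mathcal C(P)}e_\nu(T)\le3T\exp\Big(-\frac T{288G_1}\Big).$$

*(b) Over consistent algorithms,*
$$\frac1{864(G_1+R)}\le\sup_\pi\mathcal E(\pi,P)\le\frac{36}{G_1+R-K}.$$

The exponents match up to absolute constants when $G_1\ge2K$ in (a), and when $G_1+R\ge2K$ in (b). Both conditions hold if the average of $\sigma_i^2/\Delta_i^2$ is at least $1$.

*Proof.* The first four modules give the lower bounds on the loss, and the fifth attains them.

**Flipping One Arm:** We use an argument of Locatelli et al. (2016). Let $\nu$ be a problem and let $w_i\ge0$, not all zero. For each $i$ with $w_i>0$, suppose $\nu^i$ differs from $\nu$ only in arm $i$, moves that arm across $\tau$, and satisfies $\mathrm{KL}(\nu_i,\nu^i_i)\le1/w_i$. Some such $i$ has $\mathbb E_\nu[n_i]\le Tw_i/\sum_jw_j$. By (2), the loss on $\nu$ or on $\nu^i$ is at least
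$$\tfrac14\exp\Big(-T\Big/\sum_jw_j\Big).\tag{10}$$

**Visible Noise:** For entry $i$, consider the two laws of $Y$ on $\{\pm\sqrt{\Delta_i^2+\sigma_i^2/2}\}\subset[-\frac12,\frac12]$ with means $\Delta_i$ and $-\Delta_i$. Both have variance $\sigma_i^2/2$. Their KL divergence, in either order, is at most their $\chi^2$ divergence, which is $8\Delta_i^2/\sigma_i^2$. Thus (10) applies within $\mathcal C(P)$ with $\sum_jw_j=V/8$, where $V=\sum_i\sigma_i^2/\Delta_i^2$.

**Hidden Noise:** For $d,\Delta,w>0$, let $I(d,\Delta,w)$ be the law
$$Y=\begin{cases}-d&\text{with probability }w/(1+w),\\ \Delta+(d+\Delta)w&\text{with probability }1/(1+w).\end{cases}$$
It has mean $\Delta$ and variance $(d+\Delta)^2w$. Writing $\delta_{-d}$ for the point mass at $-d$, we have
$$\mathrm{KL}\big(\delta_{-d},I(d,\Delta,w)\big)=\log(1+1/w)\le1/w.$$

Order the entries so that $\Delta_1\le\dots\le\Delta_K$. In the base problem, arm $i$ is constant at $Y=-d_i$, where $d_i=\Delta_{\min\{i+1,K\}}$. This problem lies in $\mathcal C(P)$.

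Put $w_i=\phi(d_i)/8$. Let $j$ attain the maximum in $\phi(d_i)$, and write $D=d_i\vee\Delta_j$. Form $\nu^i$ by giving arm $i$ the law $I(d_i,\Delta_j,w_i)$. Its variance is at most $4D^2w_i\le\sigma_j^2$. Its upper value is at most $\frac14+2Dw_i\le\frac12$. It is therefore a valid arm and can be matched with entry $j$.

Among the other $K-1$ arms, the $\ell$-th smallest gap is at least $\Delta_{\ell+1}$. Among the other $K-1$ entries, the $\ell$-th smallest gap is at most $\Delta_{\ell+1}$. These arms have variance zero, so $\nu^i\in\mathcal C(P)$.

Thus (10) applies with $\sum_jw_j\ge\Phi/8$, where $\Phi=\sum_{i\ge2}\phi(\Delta_i)$. Since $\phi(\Delta_1)\le V$, we have
$$G_1-K\le2V+\Phi\le3\max\{V,\Phi\}.$$
This proves the lower bound in (a). The construction uses finitely many problems, none depending on $T$. Hence also $\mathcal E(\pi,P)\le24/(G_1-K)$ for every $\pi$.

**The Range Term:** Assume $R>0$, and let the entry $(\Delta,\sigma)$ attain $R=1/\beta$. We construct a law $\mu$ matching this entry and a law $\mu'$ on the other side of $\tau$, with $\mathrm{KL}(\mu',\mu)\le12\beta$.

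If $\sigma^2\ge\Delta$, then $\beta\ge(\log2)\Delta^2/\sigma^2$, and the two laws of the second module suffice.

If $\sigma^2<\Delta$, let $Y=-\Delta+(\zeta-\sigma^2)/2$. Here $\zeta$ is Bernoulli with parameter $\sigma^2$ under $\mu$, and with parameter $\sigma^2+3\Delta<1$ under $\mu'$. Then $|Y|\le1/2$, the means are $-\Delta$ and $\Delta/2$, and $\mu$ has variance at most $\sigma^2$. Moreover,
$$\mathrm{KL}(\mu',\mu)\le4\Delta\log(1+3\Delta/\sigma^2)\le12\beta.$$

Complete $\mu$ and $\mu'$ to problems $\nu\in\mathcal C(P)$ and $\nu'$ with the same constant arms. Let $A$ be the event that the output is correct for $\nu'$. For a consistent algorithm, $\mathbb P_{\nu'}(A)\to1$, while $\mathbb P_\nu(A)\le e_\nu(T)$. Inequality (3), with $\nu$ and $\nu'$ exchanged, gives $\mathcal E(\pi,P)\le12/R$. Together with the previous module,
$$\frac1{\mathcal E(\pi,P)}\ge\max\Big\{\frac{G_1-K}{24},\frac R{12}\Big\}\ge\frac{G_1+R-K}{36}.$$

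**Attaining the Bounds:** The upper bound in (a) is trivial if $T<288G_1$. Otherwise let $L=\lfloor T/(288G_1)\rfloor\ge1$.

Treat the arms one after another, inspecting each after $n=8L,16L,32L,\dots$ pulls. At an inspection, let $\tilde Y$ be a median of the averages of $8L$ equal blocks of the sample. Let $\hat v$ be the empirical variance, and put
$$\theta=L/n,\qquad s=\sqrt{2\hat v\theta}+3\theta.$$
Stop and assign the sign $\varepsilon\in\{\pm1\}$ to the arm if, for every entry $j$ of $P$,
$$\varepsilon\tilde Y+\Delta_j>6\sigma_j\sqrt\theta\qquad\text{or}\qquad\varepsilon\bar Y+\Delta_j>s.\tag{11}$$
If both signs qualify, choose either. If the budget runs out, output any set.

Consider the arm matched with entry $i$. For a fixed $n$, with probability at least $1-5e^{-L}$,
$$|\tilde Y-\mathbb EY|\le6\sigma_i\sqrt\theta,\qquad|\bar Y-\mathbb EY|\le s,\qquad s\le2\sigma_i\sqrt\theta+5\theta.\tag{12}$$
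The three parts are justified as follows.

- By Chebyshev's inequality, each block average violates the first bound with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-L}$.
- The second is the empirical Bernstein inequality for i.i.d. rewards in $[0,1]$. It fails with probability at most $3e^{-L}$ (Audibert et al., 2009, Theorem 1).
- The variable $W=(Y-\mathbb EY)^2\in[0,1]$ satisfies $\mathbb Ee^W\le e^{2\sigma_i^2}$. So $\hat v\le\bar W\le2\sigma_i^2+\theta$, except with probability $e^{-L}$. This implies the third.

Under (12), the wrong sign fails (11) at $j=i$. We show that the correct sign passes once $n\ge144Lh_i$. In that case $\sigma_i\sqrt\theta\le\Delta_i/12$. Fix $j$ and put $D=\Delta_i\vee\Delta_j$.

- If $\sigma_j^2\le D$, then $h_i\ge\sigma_j^2/D^2$. Hence $6\sigma_j\sqrt\theta\le D/2<\Delta_i/2+\Delta_j\le\varepsilon\tilde Y+\Delta_j$.
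- If $\sigma_j^2>D$, then $h_i\ge1/D$. Hence $2s\le\Delta_i/3+10D/144<\Delta_i+\Delta_j$, and so $\varepsilon\bar Y+\Delta_j>s$.

The arm thus needs at most $288Lh_i$ pulls and at most $\log_2(72h_i)\le7h_i$ inspections. The pulls sum to at most $T$. A union bound over these inspections gives
$$e_\nu(T)\le35G_1e^{-L}\le Te^{-T/(288G_1)},$$
which proves (a).

For (b), combine this algorithm with GSH by Lemma 1. The result is consistent by Theorem 1. Its exponent on $\mathcal C(P)$ is at least $\min\{1/(864G_1),1/(6R)\}$. ∎

### 3.3 The Cost of Unknown Variances

Theorems 1 and 2(b) differ by a factor $\log K$. The next result shows that this factor is necessary. As in Carpentier and Locatelli (2016), it arises from a harmonic sum, but here all the problems have the same gaps.

**Theorem 3.** *Let $\tau=1/2$, $K\ge2$ and $H\ge12K$. There are $K+1$ problems, each with $G_1+R\le H$ and with $\Delta_i=3i/H$ for every arm $i$, such that for every algorithm and every $T$, one of them has*
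$$e_\nu(T)\ge\frac14\exp\Big(-\frac{24T}{H\log K}\Big).$$

*Proof.* Let $\gamma=3/H\le1/(4K)$. In the base problem, arm $i$ is constant at $Y=-i\gamma$, and $G_1+R=K$.

In problem $k$, replace arm $k$ by $I(k\gamma,k\gamma,w_k)$ with $w_k=1/(8k\gamma)$. Its upper value is $k\gamma+\frac14\le\frac12$, and its variance is $k\gamma/2$. For this problem,
$$\sum_i\frac{\sigma_i^2}{\Delta_i^2}=\frac1{2k\gamma},\qquad\sum_i\phi(\Delta_i)\le\frac k{2\gamma}\sum_i\frac1{(i\vee k)^2}\le\frac1\gamma,\qquad R=\frac1{k\gamma\log3}.$$
Adding $K\le1/(4\gamma)$ gives $G_1+R\le3/\gamma=H$. Finally, $\sum_kw_k\ge H\log K/24$, and (10) applies. ∎

### 3.4 Mean and Variance Estimates Do Not Suffice

A *mean–variance index policy* first pulls each arm once. It then always pulls the arm minimizing $F(n_i,\hat r_i,\hat v_i)$, a function of the arm's pull count, empirical mean and empirical variance. Ties go to the smaller label, and the output is $\{i:\hat r_i\ge\tau\}$.

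The function $F$ is arbitrary, takes values in $[-\infty,\infty]$, and may depend on $T$ and on the profile. With this tie rule, the class contains APT, UCBEV and both versions of EVT. It also contains AugUCB for large $T$, as Example-3 shows.

**Theorem 4.** *Let $\tau=1/2$, $K\ge9$ and $0<\Delta\le1/(48\sqrt K)$. Let $P$ be the profile with $\Delta_i=\sigma_i=\Delta$ for all $i$. There is a problem $\nu\in\mathcal C(P)$ on which every mean–variance index policy satisfies*
$$\limsup_{T\to\infty}-\frac1T\log e_\nu(T)\le\frac{433}{\sqrt K\,R},$$
*where $R=1/(\Delta\log(1+1/\Delta))$ is the range term of $P$.*

If also $\Delta\le K^{-2}$, then $R\ge\Delta^{-1/2}\ge K$ and $G_1=3K$. The optimal exponent is then of order $1/R$, and GSH attains order $1/(R\log K)$.

*Proof.* We make one bad arm reproduce the statistics of the good arms.

**Two Indistinguishable Blocks:** Let $\ell=\lfloor\sqrt K/(24\Delta)\rfloor\ge2K$ and $\omega=6\Delta\sqrt{(\ell-K)/K}$. For $u\in\{1,K\}$, let $W_u$ be the block consisting of $u$ copies of $a_u$ followed by $\ell-u$ copies of $b_u$, where
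$$a_u=4\Delta+\omega\sqrt{\frac{\ell-u}u},\qquad b_u=4\Delta-\omega\sqrt{\frac u{\ell-u}}.$$
Both blocks have mean $4\Delta$ and variance $\omega^2$, and all their partial sums are positive. Also,
$$b_K=-2\Delta,\qquad b_1\ge4\Delta-\frac{6\Delta}{\sqrt K}\ge2\Delta,\qquad a_K\le a_1\le4\Delta+\frac{6\Delta\ell}{\sqrt K}\le\frac12.$$

Let $p=\Delta^2/3$. For arms $1,\dots,K-1$, let $Y=a_1$ with probability $p$, and $Y=b_1$ otherwise. For arm $K$, let $Y$ take each of the values $a_1,b_1,a_K$ with probability $p$, and $Y=b_K$ otherwise. Call an outcome *rare* if it is one of those with probability $p$.

All variances are at most $3p=\Delta^2$. The first $K-1$ arms have $\mathbb EY\ge2\Delta$, and arm $K$ has $\mathbb EY\le-2\Delta+\Delta^2\le-\Delta$. So this problem lies in $\mathcal C(P)$.

**An Erroneous Run:** Let $T\ge K$ and $n_0=\lfloor T/(K-1)\rfloor$. Feed each of the first $K-1$ arms the sequence $W_1W_1\cdots$. Let $f(n)$ be the index after $n$ terms of this sequence, and let $n^*$ maximize $f$ on $\{1,\dots,n_0\}$.

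Write $n^*=j\ell+r$ with $0\le r<\ell$. Feed arm $K$ with $j$ copies of $W_K$, followed by the first $r$ terms of $W_1$.

If arm $K$ reaches $n^*$ pulls, its index is exactly $f(n^*)$. At every time, some other arm has at most $n_0$ pulls, and therefore an index at most $f(n^*)$. So arm $K$ is never pulled more than $n^*$ times. Its empirical mean stays above $\tau$, and the output is wrong.

This run reads at most $T/\ell+K$ rare outcomes from the first $K-1$ arms. It reads at most $Kn_0/\ell+\ell\le2T/\ell+\ell$ from arm $K$. Its probability is therefore at least
$$p^{3T/\ell+2\ell}(1-\Delta^2)^T.$$
Now $1/\ell\le48\Delta/\sqrt K$, $\log(1/p)\le3\log(1/\Delta)$ and $-\log(1-\Delta^2)\le\Delta/\sqrt K$. The exponent is thus at most $433\Delta\log(1/\Delta)/\sqrt K$. ∎

## 4 Worked Examples

Throughout this section $\tau=1/2$ and $K\ge16$.

**Example-1 (equal variances):** If all $\sigma_i=\sigma$, then $\phi(\Delta_i)\le\sigma^2/\Delta_i^2$. Hence
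$$G_1+R\le K+3\sum_i\frac{\sigma^2}{\Delta_i^2}+\max_i\frac1{\Delta_i}.$$
The sum of range terms in $H_V$ has become a maximum. For $\Delta_i=\sigma=1/K$ we get $G_1=G_2=3K$ and $R\le K$, whereas $H_V=K^2+K$. This is the last column of Table 1.

**Example-2 (one noisy arm):** Let $\Delta\le1/4$. Take $K-1$ entries $(\Delta,\sigma)$ and one entry $(\Delta,\sqrt\Delta)$. Then $\phi(\Delta)=1/\Delta$, so
$$G_1-K\ge(K-1)\Big(\frac{\sigma^2}{\Delta^2}+\frac1\Delta\Big).$$
For $\Delta=\sigma=1/K$, this changes one variance in Example-1. The optimal complexity rises from order $K$ to order $K^2$, while $H_V$ changes by less than a factor of two.

The example also shows that $H_V$ is the best *additive* complexity. Suppose a finite positive function $g$ is such that the exponent $1/\sum_ig(\Delta_i,\sigma_i)$ is attainable on $\mathcal C(P)$ for every $K$ and $P$. Applying Theorem 2(a) to this profile and letting $K\to\infty$ gives
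$$g(\Delta,\sigma)\ge\frac1{24}\Big(\frac{\sigma^2}{\Delta^2}+\frac1\Delta\Big).$$

**Example-3 (AugUCB):** Theorem 1 of Mukherjee et al. states the loss bound
$$2KT\exp\Big(-\frac T{4096\log(K\log K)H_{\sigma,2}}\Big).$$
This bound fails for the algorithm as printed. Fix $K$, and let $a=\log(\frac3{16}K\log K)$. The first round of AugUCB is scheduled to last at least $KT\log T/(64a^2)$ steps, which exceeds $T$ for large $T$. During this round it pulls the arm minimizing $|\hat r_i-\tau|-2s_i$, where
$$2s_i=\sqrt{\frac{(1+\hat v_i)\,T\log T}{384a^2n_i}}.$$
It eliminates an arm only if this index is positive.

For large $T$ we always have $2s_i\ge1$, so no arm is eliminated. Arm $j$ is then pulled only if $2s_j\ge2s_i-\frac12\ge s_i$ for all $i$. As $\hat v_j\le1/4$, this forces $n_j\le5n_i$ for all $i$. No arm therefore receives more than $5T/K+1$ pulls.

Let arm $1$ be Bernoulli with mean $\frac12\pm K^{-1/2}$, and let all other rewards be $0$. Both problems have $H_{\sigma,2}\le H_{\sigma,1}\le9K$, and the two laws of arm $1$ have KL divergence at most $22/K$. By (2), one of the two losses is at least
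$$\tfrac14\exp(-110T/K^2-22/K).$$
For large $K$, and then large $T$, this exceeds the stated bound. Since $G_2+R\le2H_{\sigma,2}$, GSH does satisfy a bound of the stated form, with a different constant.

## 5 Conclusion

We identified the complexity of fixed-budget thresholding as a function of the gaps and variances. For consistent algorithms it is $G_1+R$, which can be smaller than the previous best complexity by a factor of order $K$. Not knowing the profile costs a factor of order $\log K$ in the worst case, and GSH pays no more than this. Index policies built on empirical means and variances can lose a factor of order $\sqrt K$.

Our constants are large, and the lower bounds are stated for $\tau=1/2$ and gaps at most $1/4$. Theorem 2(b) does not determine the exponent for nearly noiseless profiles with $G_1+R<2K$. It also remains open whether a parameter-free algorithm can confine the factor $\log K$ to the terms $\phi(\Delta_i)$.
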